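# The high-SNR resolution limit of a finite planar array and its attainment by empirical Bayesian regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which details of a planar source field can be recovered by a microphone array of finite size. The array is planar, convex and densely filled, and the source is constrained only in energy. The results are asymptotic as the logarithm $L$ of the signal-to-noise ratio grows, the ratio of the acoustic wavenumber to $L$ having a finite limit. Almost every wave packet on the source plane is then either recovered with an exponentially small error or beyond the reach of any estimator. The boundary between the two cases is given by an "effective aperture" obtained from one extremal problem. Empirical Bayesian regularization attains this limit without knowing the noise level, provided the received signal is not exponentially small. For a circular array the cutoff wavenumber on the axis is found explicitly. It joins the diffraction limit to the classical limit of near-field holography, and evanescent waves cease altogether to be recoverable beyond a critical distance.

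*Keywords:* Inverse problems, acoustical holography, spatial resolution, finite aperture, Bayesian regularization, pluripotential theory.

## 1. Introduction

The inverse acoustic problem is ill-posed because evanescent waves decay before they reach the microphones and because the array does not enclose the source. Pereira, Antoni and Leclère [1] showed by simulation and experiment that an empirical Bayesian criterion regularizes this problem reliably (see also [2]). They interpret the regularization parameter as a cutoff on the singular values, which becomes a cutoff on wavenumbers when the singular functions are plane waves. For a finite array they are not. This leaves open what the regularized solution retains of the source, and whether another method could retain more.

Two classical formulas address this question. Let $k$ be the acoustic wavenumber, $h$ the distance to the source, $\theta_0$ the half-angle under which the array is seen, and $e^{L}$ the amplitude signal-to-noise ratio (SNR). The largest recoverable wavenumber is taken to be

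$$k\sin\theta_0\qquad\text{or}\qquad\sqrt{k^2+(L/h)^2}.\tag{1}$$

The first is the diffraction limit, which ignores the SNR. The second is the limit of near-field holography [3, 4], which assumes an infinite array. Patch methods such as SONAH [5] work between these two idealizations.

On the mathematical side, Landau's theorem counts the singular values above a fixed threshold in any dimension [6] (see [7] for refinements). Super-resolution [8] depends instead on exponentially small singular values. Their asymptotics were found in one dimension by Slepian [9] and Widom [10], and weighted potential theory was applied to one-dimensional extrapolation in [11]. A recent resolution analysis for obstacle scattering is [12]. No sharp law in position and wavenumber seems to be available for a finite array in three-dimensional space.

This paper proves such a law for a dense convex planar array and sources of bounded energy on a parallel plane, in the limit $L\to\infty$ with $k/L\to\kappa\in[0,\infty)$. Its results are the following.

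- Almost every wavevector has a convex *effective aperture*. A wave packet whose ray meets its interior is recovered with exponentially small error. If the ray misses it, no estimator recovers the packet.
- The criterion of [1] attains this limit for deterministic sources whose signal is not exponentially small.
- The response to a point source, at almost every position, and the number of singular values above the noise are obtained to leading order.
- For a circular array, the cutoff on the axis and the distance at which all evanescent waves are lost are given by explicit equations.

Several tools are borrowed. Extremal plurisubharmonic functions are known to govern weighted polynomial spaces [13], and convex sets built from their normal derivatives go back to Bedford and Taylor [14]. Local limits of polynomial reproducing kernels are studied in [15, 16]. The contour deformations come from analytic microlocal analysis [17], the sampling argument from Beurling [18], and the construction of entire functions from Hörmander [19].

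Section 2 sets up the problem, section 3 states the law, and section 4 treats the circular array. The longer proofs are in the appendices.

## 2. The inverse problem with a finite aperture

### 2.1. Direct problem and regularized solution

The source field is the parietal pressure $q\in L^2(\mathbb R^2)$ on the plane $z=0$, with $\|q\|\le1$. The microphones $r_1,\dots,r_M$ lie in a compact convex set $A$ of the plane $z=h>0$, and the origin is interior to $A$. Wavevectors are written $L\xi$. The unitary Fourier transform and the pressure in the array plane are

$$\tilde q(\xi)=\frac L{2\pi}\int q(x)e^{-iLx\cdot\xi}dx,\qquad p(r)=\frac L{2\pi}\int e^{iLr\cdot\xi-L\overline{\Psi_L(\xi)}}\,\tilde q(\xi)\,d\xi,\tag{2}$$

where $\Psi_L(\xi)=h\sqrt{|\xi|^2-(k/L)^2}$ and $\sqrt{-1}=i$. This is the exact outgoing solution of the Helmholtz equation.

Put $Hq=(p(r_j))_{j\le M}$. The data are $\mathbf p=Hq+\mathbf n$, with $\mathbf n\sim\mathcal N_C(0,\beta^2I)$ and $\beta=e^{-L}$. The Tikhonov solution and its resolution operator are

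$$\hat q_\eta=H^*(HH^*+\eta^2I)^{-1}\mathbf p,\qquad R_\eta=H^*(HH^*+\eta^2I)^{-1}H.\tag{3}$$

Let $s_1^2\ge\dots\ge s_M^2$ and $\mathbf u_j$ be the eigenvalues and orthonormal eigenvectors of $HH^*$. Up to a constant, the joint Bayesian criterion [1, Eq. (26)] for one snapshot is

$$\mathbf J(\eta)=\sum_{j}\ln(s_j^2+\eta^2)+M\ln\sum_{j}\frac{|\mathbf u_j^H\mathbf p|^2}{s_j^2+\eta^2}.\tag{4}$$

Let $\hat\eta$ be any global minimizer of $\mathbf J$ on $[e^{-M},\infty]$. This search interval does not involve the noise level.

### 2.2. Asymptotic regime

The aperture $A$ and the distance $h$ are fixed, and $L\to\infty$. Three hypotheses are in force throughout.

- **(H1)** $k/L\to\kappa\in[0,\infty)$.
- **(H2)** $\ln M=o(L)$.
- **(H3)** The largest distance from a point of $A$ to the nearest microphone is $o(1/L)$.

Hypothesis (H1) covers a fixed frequency ($\kappa=0$) as well as the case where both terms under the root in Eq. (1) matter. The source may depend on $L$. The letters $c,C$ denote positive constants independent of $L$, and inequalities are meant for large $L$.

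Let $\Psi$ be the limit of $\Psi_L$, and put

$$\phi(\xi)=\operatorname{Re}\Psi(\xi)=h\sqrt{(|\xi|^2-\kappa^2)_+},\qquad\tau(\xi)=\begin{cases}h\xi/\sqrt{\kappa^2-|\xi|^2},&|\xi|<\kappa,\\0,&|\xi|>\kappa.\end{cases}$$

Thus $\phi$ is the attenuation exponent and $\tau$ is the lateral travel of a ray between the two planes. Near any real point with $|\xi|\ne\kappa$, both $\Psi_L$ and $\Psi$ extend holomorphically to $\mathbb C^2$, and $\Psi_L\to\Psi$ uniformly there. Moreover $\operatorname{Re}\Psi_L\to\phi$ uniformly on $\mathbb R^2$.

### 2.3. Wave packets

A detail of the source at position $x$ and wavevector $L\xi$ is represented by the unit vector $\psi^\lambda_{x,\xi}$ defined by

$$\tilde\psi^\lambda_{x,\xi}(\xi')=(L\lambda/\pi)^{1/2}\exp\left(-iLx\cdot\xi'-L\lambda|\xi'-\xi|^2/2\right).\tag{5}$$

For each $\lambda>0$, Plancherel's theorem gives

$$q=(L/2\pi)^2\iint\langle q,\psi^\lambda_{x,\xi}\rangle\,\psi^\lambda_{x,\xi}\,dx\,d\xi.\tag{6}$$

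The superscript is omitted when $\lambda=1$. The question is which amplitudes $\langle q,\psi_{x,\xi}\rangle$ can be recovered.

## 3. The resolution law

### 3.1. The effective aperture

Write $\sigma_A(y)=\max_{r\in A}r\cdot y$. Let $\mathcal F$ be the class of plurisubharmonic (psh) functions $v$ on $\mathbb C^2$ such that

$$v\le\phi\ \text{ on }\mathbb R^2,\qquad v(\zeta)\le1+\sigma_A(\operatorname{Im}\zeta)\ \text{ on }\mathbb C^2.\tag{7}$$

Put $V=\sup_{v\in\mathcal F}v$ and $S=\{\xi\in\mathbb R^2:V(\xi)=\phi(\xi)\}$. One may think of $e^{Lv}$ as the magnitude of a beam pattern of the array. The first constraint bounds its response to the source, and the second its response to noise.

**Proposition 1.** *The function $V$ is uniformly continuous and belongs to $\mathcal F$. For almost every $\xi\in S$ there is a nonempty compact convex set $A_\xi$ such that*

$$\lim_{t\downarrow0}\frac{V(\xi+ity)-\phi(\xi)}t=\sigma_{A_\xi}(y),\qquad y\in\mathbb R^2.\tag{8}$$

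*More precisely, $W=V-\operatorname{Re}\Psi$ satisfies, locally uniformly in $\zeta\in\mathbb C^2$,*

$$\lim_{r\downarrow0}\frac{W(\xi+r\zeta)}r=\sigma_{A_\xi-\tau(\xi)}(\operatorname{Im}\zeta).\tag{9}$$

PROOF: see Appendix A.

Call $A_\xi$ the *effective aperture*, and put $A_\xi=\emptyset$ for $\xi\notin S$. Call $\xi$ *regular* if either $\xi\notin S$, or Eq. (9) holds with $|\xi|\ne\kappa$ and $\phi(\xi)<1$. Since $V\le1$ on $\mathbb R^2$, almost every $\xi$ is regular. For regular $\xi$, the pair $(x,\xi)$ is

$$\textit{visible}\ \text{ if }\ x+\tau(\xi)\in\operatorname{int}A_\xi,\qquad\qquad\textit{hidden}\ \text{ if }\ x+\tau(\xi)\notin A_\xi.$$

The boundary of a convex set has zero area, so almost every pair is visible or hidden.

The function $\sigma_A(\operatorname{Im}\zeta)$ belongs to $\mathcal F$. Hence $V\ge0$, and $A_\xi\supset A$ for regular propagating waves. For these waves a high SNR acts as an enlargement of the array.

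### 3.2. Visible and hidden packets

For $\psi\in L^2$ define

$$\begin{aligned}N_1(\psi)&=\sup\{|\langle q,\psi\rangle|:\ \|q\|\le1,\ \|Hq\|\le\beta\},\\N_0(\psi)&=\sup\{|\langle H^*\mu,\psi\rangle|:\ \mu\in\mathbb C^M,\ \|H^*\mu\|\le1,\ \beta\|\mu\|\le1\}.\end{aligned}\tag{10}$$

The first is the amplitude that a source can conceal below the noise. The second is the amplitude that a stable reconstruction can contain.

**Proposition 2.** *If $(x_0,\xi_0)$ is visible, then $N_1(\psi_{x,\xi})\le e^{-cL}$ for all $(x,\xi)$ in a fixed neighbourhood of $(x_0,\xi_0)$. If it is hidden, the same holds for $N_0$, and (H3) is not needed.*

PROOF: see Appendix B.

### 3.3. Attainment by the Bayesian criterion

**Proposition 3.** *If $\|q\|\le1$ and $\|Hq\|\ge e^{-o(L)}$, then $L^{-1}\ln(\hat\eta/\beta)\to0$ in probability.*

PROOF: see Appendix C.

The main result follows.

**Proposition 4 (resolution law).** *Assume (H1)–(H3). Let $q$ be as in Proposition 3 and let $\psi=\psi_{x,\xi}$. There is $c>0$, depending on $(x,\xi)$, such that:*

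*(a) If $(x,\xi)$ is visible, $|\langle\hat q_{\hat\eta}-q,\psi\rangle|\le e^{-cL}$ with probability tending to one.*

*(b) If $(x,\xi)$ is hidden, $|\langle\hat q_{\hat\eta},\psi\rangle|\le e^{-cL}$ with probability tending to one.*

*(c) If $(x,\xi)$ is hidden, there is a source $q_*$ with $\|q_*\|\le1$, $\|q_*-\psi\|\le e^{-cL}$ and $\|Hq_*\|\le e^{-cL}\beta$. For one of the two sources $\pm q_*$, any estimator of the amplitude, even one that knows $\beta$, errs by at least $1-o(1)$ with probability at least $\frac12-o(1)$. This part does not need (H3).*

PROOF. Put $\mu=(HH^*+\eta^2I)^{-1}\mathbf p$, so that $\hat q_\eta=H^*\mu$ and $\mathbf p-H\hat q_\eta=\eta^2\mu$. Since $\hat q_\eta$ minimizes $\|\mathbf p-Hq'\|^2+\eta^2\|q'\|^2$ over $q'$,

$$\eta^2\|\mu\|^2+\|\hat q_\eta\|^2\le\|\mathbf n\|^2/\eta^2+1.$$

Suppose $|\ln(\eta/\beta)|\le\epsilon L$ and $\|\mathbf n\|^2\le2M\beta^2$. Then $\|\hat q_\eta\|$, $\|\hat q_\eta-q\|$, $\beta\|\mu\|$ and $\|H(\hat q_\eta-q)\|/\beta$ are all at most $e^{3\epsilon L}$. Propositions 2 and 3, with $\epsilon$ small, give (a) and (b).

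With $\mathbf n=0$ and an arbitrary unit $q$, the same bounds give, for $\eta=\beta e^{o(L)}$,

$$\|(I-R_\eta)\psi\|\le e^{o(L)}N_1(\psi),\qquad\|R_\eta\psi\|\le e^{o(L)}N_0(\psi).\tag{11}$$

For (c), take $q_*=(I-R_\beta)\psi$. Then $\|Hq_*\|^2=\beta^2\langle R_\beta(I-R_\beta)\psi,\psi\rangle\le\beta^2\|R_\beta\psi\|$. The total variation distance between the laws of $\mathbf p$ under $\pm q_*$ therefore tends to zero, while the two amplitudes tend to $\pm1$. ∎

The proof also bears on the sensitivity to regularization discussed in [1, section 5]. Multiplying $\hat\eta$ by any factor $e^{o(L)}$ changes each visible or hidden amplitude only by an exponentially small amount.

### 3.4. Point response and degrees of freedom

**Proposition 5.** *Let $\eta=\beta e^{o(L)}$.*

*(a) Suppose $(x_0,\xi)$ is visible or hidden for almost every $\xi$, as is the case for almost every $x_0$. Let $\Lambda$ be the set of $\xi$ for which it is visible. Let $P_L$ be the solution (3) for the noise-free data of the point source $\delta_{x_0}$. Then, in $L^2(ds)$,*

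$$L^{-2}P_L(x_0+s/L)\longrightarrow(2\pi)^{-2}\int_\Lambda e^{is\cdot\xi}d\xi.\tag{12}$$

*(b) Both $\operatorname{Trace}R_\eta$ and the number of singular values above $\beta$ equal*

$$(L/2\pi)^2\left(\int\operatorname{area}(A_\xi)\,d\xi+o(1)\right).\tag{13}$$

PROOF: see Appendix D.

The cutoff on singular values is thus an ideal wavenumber filter whose passband depends on position.

## 4. How far does the near field of a finite array reach?

### 4.1. Cutoff of a circular array

Let $A$ be the disc of radius $a$ centred at the origin, so that $\sin\theta_0=a/\sqrt{a^2+h^2}$. For $\kappa>0$, define $\xi_*>\kappa$ and the *critical distance* $h_*$ by

$$a\int_\kappa^{\xi_*}\sqrt{\frac{\xi_*^2-s^2}{s^2-\kappa^2}}\,ds=1,\qquad h_*=a\sqrt{\xi_*^2/\kappa^2-1}.\tag{14}$$

For $\kappa=0$ put $h_*=\infty$. Given $\kappa<\xi_c<\xi_e$, write

$$t=\sqrt{\kappa^2\cos^2\vartheta+\xi_c^2\sin^2\vartheta},\qquad g(t)=t/\sqrt{\xi_e^2-t^2},$$

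and let $\langle\cdot\rangle$ denote the average over $\vartheta\in[0,\pi/2]$.

**Proposition 6.** *There is a cutoff $\xi_c$ such that, for regular $\xi$, the pair $(0,\xi)$ is visible if $|\xi|<\xi_c$ and hidden if $|\xi|>\xi_c$. At the origin, the limit (12) is therefore the Airy pattern $\xi_cJ_1(\xi_c|s|)/(2\pi|s|)$.*

*(a) If $h\ge h_*$, then $\xi_c=\xi_*\sin\theta_0\le\kappa$. Every packet with $|\xi|>\kappa$ is hidden, at every position.*

*(b) If $h<h_*$, then $\xi_c>\kappa$, and $(\xi_c,\xi_e)$ is the unique solution of*

$$h\langle g(t)\rangle=a,\qquad\phi(\xi_c)+h\int_{\xi_c}^{\xi_e}\sqrt{(s^2-\xi_c^2)(\xi_e^2-s^2)}\left\langle\frac{g(t)}{s^2-t^2}\right\rangle ds=1.\tag{15}$$

*(c) If $\kappa=0$, then, with $K$ the complete elliptic integral as a function of its modulus,*

$$\xi_c=\frac{\pi}{2h\,K(\operatorname{sech}(\pi a/2h))}.\tag{16}$$

PROOF: see Appendix E.

### 4.2. Discussion

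The physical cutoff is $L\xi_c$. Appendix E also shows that

$$\sin\theta_0\sqrt{\kappa^2+h^{-2}}<\xi_c<\sqrt{\kappa^2+h^{-2}}.\tag{17}$$

The holographic formula in Eq. (1) is thus recovered as $a\to\infty$, and it is too optimistic for every finite radius. As $\kappa a\to\infty$, Eq. (14) gives $\xi_*-\kappa\sim2/(\pi a)$ and $h_*\sim2\sqrt{a/(\pi\kappa)}$. Beyond $h_*$ the cutoff is then approximately $(k+2L/(\pi a))\sin\theta_0$, which is the diffraction limit plus a gain proportional to the SNR in decibels.

The critical distance has no counterpart for an infinite array, which recovers some evanescent waves at every distance. By Proposition 4(c), the loss of evanescent waves for $h\ge h_*$ applies to any estimator and to any arrangement of microphones in the disc satisfying (H2).

As an example, $ka=L$ gives $h_*\approx1.2a$. At that distance the cutoff is $k$, whereas the two formulas in Eq. (1) give $0.64k$ and $1.30k$.

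The elliptic integrals in Eqs. (14) and (16) also occur in the one-dimensional eigenvalue asymptotics of [9] and [10], respectively.

## 5. Conclusion

At high SNR, a dense convex planar array divides almost all details of a source into two sharply separated classes. Empirical Bayesian regularization recovers the first and sets the second to zero. Under an energy constraint alone, no method recovers the second. The division follows geometrical acoustics once the array is replaced by its effective aperture.

The law is of leading order in $L$, and the width of the transition at finite SNR has not been estimated. Further prior information, such as a small support or sparsity, may give access to hidden packets. Sharp laws for such priors, and for coarse or non-convex arrays, are not obtained here.

## Appendix A.

Two standard facts are used.

**(F1)** Let psh functions $w_n$ be locally uniformly bounded above, and bounded below at one point. Then a subsequence converges in $L^1_{\rm loc}$ to a psh function $w$. Along it, $\limsup_n\sup_E(w_n-f)\le\sup_E(w-f)$ for compact $E$ and continuous $f$ [20, Theorem 4.1.9].

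**(F2)** Let $w$ be psh near the ball $|\zeta-\xi|\le\rho$, with $\xi$ real. Suppose $w\le B$ on the ball, with $B\ge0$, and $w\le0$ at its real points. Then $w(\zeta)\le3B|\operatorname{Im}\zeta|/\rho$ for $|\zeta-\xi|\le\rho/2$.

To see (F2), restrict $w$ to the half-disc of radius $\rho/2$ centred at $\operatorname{Re}\zeta$ in the direction $\operatorname{Im}\zeta$. In the unit half-disc, the semicircle has harmonic measure $(4/\pi)\arctan t$ at $it$.

*Step 1: continuity.* Put $Q=\min(\phi,1)$ and let $v\in\mathcal F$. The function $v(\xi+zy)-\sigma_A(y)\operatorname{Im}z$ is subharmonic and bounded above for $\operatorname{Im}z>0$. Hence

$$v(\xi+iy)\le\sigma_A(y)+\frac1\pi\int\frac{Q(\xi+sy)}{1+s^2}ds.$$

As $Q$ is bounded and uniformly continuous, there is a modulus of continuity $\omega$, independent of $v$, such that $v(\cdot+d)-\omega(|d|)\in\mathcal F$ for all $d\in\mathbb C^2$. So $V$ is uniformly continuous. A continuous supremum of psh functions is psh, and therefore $V\in\mathcal F$.

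*Step 2: a dilation inequality.* Let $c_0=\kappa$ if $\kappa>0$, and $c_0=1$ otherwise. For $0<t<1$ and real $d$ with $|d|\le c_0t$, one has $\phi((1-t)\xi+d)\le\phi(\xi)+ht$. For $\kappa>0$ this holds because $|(1-t)\xi+d|\le\max(|\xi|,\kappa)$. Since also $\sigma_A\ge0$, the maximality of $V$ gives

$$V((1-t)\zeta+d)\le V(\zeta)+ht.\tag{A.1}$$

*Step 3: convergence in $L^1_{\rm loc}$.* Near real points with $|\xi|\neq\kappa$, the function $W$ is psh, and it is nonpositive at real points. By (F2), $W\le C|\operatorname{Im}\zeta|$ locally. Define the upper semicontinuous function

$$b(\xi,y)=\limsup_{\xi'\to\xi,\ y'\to y,\ t\downarrow0}W(\xi'+ity')/t.$$

By Lebesgue's theorem, almost every $\xi_0\in S$ is a density point of each of the sets $\{\xi:b(\xi,y)\ge s\}$, $y\in\mathbb Q^2$, $s\in\mathbb Q$, that contains it. Fix such a point and put $W_r(\zeta)=W(\xi_0+r\zeta)/r$.

Then $W_r(0)=0$ and $W_r\le C|\operatorname{Im}\zeta|$ on $|\zeta|\le c/r$. By (F1), every sequence $r\to0$ has a subsequence along which $W_r$ converges to a psh function $W_0$. The definition of $b$ gives $W_0(\xi+iy)\le b(\xi_0,y)$.

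Suppose that $W_0(\xi_1+iy)<b_0:=b(\xi_0,y)$ for some $\xi_1$ and some rational $y\ne0$. By (F1) there are $\epsilon>0$, an arc $\gamma$ of the unit circle around $i$, and an open disc $D$ around $\xi_1$ such that

$$W_r(\xi'+zy')\le b_0\operatorname{Im}z-\epsilon\qquad(z\in\gamma,\ \xi'\in D)$$

for $y'$ near $y$ and small $r$ in the subsequence. In the unit half-disc, the harmonic measure of $\gamma$ at $it$ is at least $c_\gamma t$ for $t\le\frac12$. Put $\delta=c_\gamma\epsilon/2$.

By the definition of $b$, for $y'$ close enough to $y$ and $r$ small, $W_r(\xi'+zy')\le(b_0+\delta)\operatorname{Im}z$ on the whole closed half-disc. The maximum principle now gives $W_r(\xi'+ity')\le(b_0-\delta)t$ for $t\le\frac12$. Thus $b(\cdot,y)\le b_0-\delta$ on $\xi_0+rD$ for arbitrarily small $r$. This contradicts the density property for a rational $s\in(b_0-\delta,b_0)$.

Hence $W_0(\xi+iy)=b(\xi_0,y)$ for all $\xi$ and all rational $y\ne0$. By the three-lines theorem, $G(y)=\sup_\xi W_0(\xi+iy)$ is convex and finite, hence continuous. Upper semicontinuity of $W_0$ then gives $W_0(\xi+iy)=G(y)$ for every $y$.

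Since $G=b(\xi_0,\cdot)$ at nonzero rational points, $G$ is independent of the subsequence and positively homogeneous. It is therefore the support function of a nonempty compact convex set, which defines $A_{\xi_0}-\tau(\xi_0)$.

*Step 4: uniform convergence.* The upper bound follows from (F1). If the lower bound fails, there are $\epsilon>0$ and $\zeta_r\to\zeta_*$, along a sequence $r\to0$, with $W_r(\zeta_r)\le G_*-3\epsilon$, where $G_*=G(\operatorname{Im}\zeta_*)$.

Apply Eq. (A.1) at $\xi_0+r\zeta_r$ with $t=r\delta$, and put $\zeta_r'=\zeta_r-\delta(\xi_0+r\zeta_r)$. Since $\Psi$ is Lipschitz near $\xi_0$, a small fixed $\delta$ gives

$$W_r(\zeta'_r+d)\le W_r(\zeta_r)+C\delta\le G_*-2\epsilon\qquad(d\text{ real},\ |d|\le c_0\delta).$$

By (F2), $W_r\le G_*-\epsilon$ on a complex ball of fixed radius around $\zeta'_r$. These centres converge to a point with the same imaginary part as $\zeta_*$, contrary to Step 3. This proves Eq. (9). Equation (8) follows from $\operatorname{Re}\Psi(\xi+ity)=\phi(\xi)+t\,\tau(\xi)\cdot y+O(t^2)$. ∎

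## Appendix B.

### B.1. Preliminaries

**Lemma.** *Let $f$ be bounded on $\mathbb R^2$, with ordinary Fourier spectrum in the disc of radius $\Omega$. Let $x_1\in\mathbb R^2$, $\rho>0$, and let $n\ge1$ be an integer. Then either $|f(x_1)|\le e^{-n}\|f\|_\infty$, or $|f|\ge|f(x_1)|/2$ on a disc of radius $1/(2\Omega+2en/\rho)$ whose centre is within $\rho$ of $x_1$.*

PROOF. Put $F(x)=f(x)\operatorname{sinc}^n(e|x-x_1|/\rho)$, where $\operatorname{sinc}u=\sin u/u$. Its spectrum lies in the disc of radius $\Omega+en/\rho$, and $|F|\le e^{-n}\|f\|_\infty$ for $|x-x_1|\ge\rho$. If the first alternative fails, $|F|$ has its maximum within $\rho$ of $x_1$. Bernstein's inequality gives $|f|\ge|F|\ge\|F\|_\infty/2$ on the stated disc around that maximum. ∎

Fix $\Xi$ such that $\phi\ge4$ for $|\xi|\ge\Xi$. For $\|q\|\le1$, let $p_1$ be the part of $p$ in Eq. (2) with $|\xi|\le\Xi$. The Cauchy–Schwarz inequality gives

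$$\|p_1\|_\infty\le CL,\qquad\|p-p_1\|_\infty\le e^{-3L}.\tag{B.1}$$

It suffices to prove Proposition 2 for $\psi^\lambda$ with one fixed $\lambda$. Indeed, $N_0$ and $N_1$ are seminorms bounded by the $L^2$ norm, and

$$|\langle\psi_{x,\xi},\psi^\lambda_{x',\xi'}\rangle|\le e^{-cL(|x-x'|^2+|\xi-\xi'|^2)}.$$

Expanding $\psi_{x,\xi}$ by Eq. (6) then transfers the estimate to $\lambda=1$ on a smaller neighbourhood.

### B.2. Hidden packets

Let $\|H^*\mu\|\le1$ and $\|\mu\|\le e^L$. The Fourier transform of $H^*\mu$ is $e^{-L\Psi_L}f$, where

$$f(\zeta)=\frac L{2\pi}\sum_j\mu_je^{-iLr_j\cdot\zeta}.$$

By (H2), $|f(\zeta)|\le\exp(L+L\sigma_A(\operatorname{Im}\zeta)+o(L))$. Apply the Lemma at a real point $\xi_1$ with $n=\lceil2L\rceil$, and use $\|e^{-L\Psi_L}f\|\le1$. For each fixed $\rho$ this gives

$$|f(\xi_1)|\le\exp\Big(L\max_{|\xi-\xi_1|\le2\rho}\phi(\xi)+o(L)\Big).$$

Since $\phi$ is uniformly continuous, $L^{-1}\ln|f|-o(1)\in\mathcal F$, uniformly in $\mu$. Therefore

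$$|f|\le e^{LV+o(L)},\qquad|e^{-L\Psi_L}f|\le e^{LW+o(L)},\tag{B.2}$$

the second bound holding in a complex neighbourhood of any real point with $|\xi|\ne\kappa$.

The amplitude to be bounded is $\int e^{-L\Psi_L}f\,\overline{\tilde\psi^\lambda_{x_0,\xi_0}}$. By Cauchy–Schwarz, the part outside any fixed disc $|\xi'-\xi_0|\le r$ is exponentially small. If $\xi_0\notin S$, then $W\le-c$ on a small such disc, and Eq. (B.2) finishes the proof.

If $\xi_0\in S$, put $G=\sigma_{A_{\xi_0}-\tau(\xi_0)}$. Choose a unit vector $y$ with $x_0\cdot y-G(y)=2\gamma>0$, and take $\lambda=\gamma/r$. The integrand extends holomorphically. By Stokes' theorem the disc can be replaced by the surface

$$\zeta=\xi_0+r(w+isy),\qquad w\in\mathbb R^2,\quad|w|\le1,\quad s=1-|w|^2.\tag{B.3}$$

By Eq. (9), the integrand there is at most $e^{LrE+o(L)}$, where

$$E=-2\gamma s+\tfrac\gamma2(s^2-|w|^2)+\epsilon(r)\le-\tfrac\gamma2+\epsilon(r)$$

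and $\epsilon(r)\to0$ as $r\to0$. Fix $r$ so that $E\le-\gamma/4$. All these bounds remain exponentially small when $(x_0,\xi_0)$ is replaced in the packet by a nearby pair.

### B.3. Visible packets

Now $G(y)\ge x_0\cdot y+2\gamma|y|$ for some $\gamma>0$. Again take $\lambda=\gamma/r$, and let $f_0$ be the holomorphic extension of $e^{L\Psi_L}\tilde\psi^\lambda_{x_0,\xi_0}$ near $\xi_0$.

Consider the shell $\zeta=\xi_0+r(w+iy)$, $\frac12\le|w+iy|\le1$. By Eq. (9), $|f_0|\le e^{LV+LrE+o(L)}$ there, where

$$E=-2\gamma|y|+\tfrac\gamma2(|y|^2-|w|^2)+\epsilon(r)\le-\tfrac\gamma8+\epsilon(r).$$

Let $\theta$ be the ordinary Fourier transform of a fixed smooth function supported in the unit disc, with $\theta(\xi_0)\ne0$. Choose $r$, and then $c$, so small that:

- $|f_0|\le e^{L(V-4c)}$ on the shell;
- $\theta\ne0$ on the ball $|\zeta-\xi_0|\le r$;
- $\phi\le1-2c$ at the real points of that ball.

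The first property persists for packets $\psi^\lambda=\psi^\lambda_{x,\xi}$ with $(x,\xi)$ near $(x_0,\xi_0)$, after decreasing $c$. Choose $\epsilon\in(0,1)$ with $\epsilon V\le c$ on the shell, and put $\Phi=(1-\epsilon)V$. Let $\chi$ be a smooth cutoff supported in the ball and equal to one on the ball of radius $r/2$.

Hörmander's theorem [19, Theorem 4.4.2] states that, for psh $\varphi$ and a $\bar\partial$-closed $(0,1)$-form $\alpha$ on $\mathbb C^2$, there is a solution of $\bar\partial u=\alpha$ with

$$\int|u|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.$$

Apply it with $\varphi=2L\Phi$ and $\alpha=(f_0/\theta)\bar\partial\chi$, for which $|\alpha|\le Ce^{L(\Phi-3c)}$. For a ball $B$ of fixed radius centred at $\zeta$, one has $|u(\zeta)|\le C(\|u\|_{L^2(B)}+\sup_B|\bar\partial u|)$ [20, Lemma 15.1.8]. Choose the radius so that $V$ varies by at most $c$ on every such ball. Then

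$$|u(\zeta)|\le C(1+|\zeta|^2)e^{L(\Phi(\zeta)-2c)}.$$

The function $f=\chi f_0-\theta u$ is entire, and for every $m$,

$$|f(\zeta)|\le C_{m,L}(1+|\zeta|)^{-m}\exp\big(L(1-\epsilon)\sigma_A(\operatorname{Im}\zeta)+|\operatorname{Im}\zeta|\big).$$

By the Paley–Wiener theorem, $f=\tilde\mu$ for a smooth function $\mu$ supported in $A'=(1-\epsilon/2)A$. On $\mathbb R^2$ one has $\Phi\le\min(\phi,1)$, so for some $c'>0$,

$$\|\mu\|\le e^{L(1-c')},\qquad\|e^{-L\Psi_L}f-\tilde\psi^\lambda\|\le e^{-c'L}.$$

Let $\|q\|\le1$ and $\|Hq\|\le\beta$. Since $\int p\bar\mu=\langle\tilde q,e^{-L\Psi_L}f\rangle$,

$$|\langle q,\psi^\lambda\rangle|\le e^{-c'L}+Ce^{L(1-c')}\sup_{A'}|p|.$$

Finally, apply the Lemma to $p_1$ at any point of $A'$, with $n=\lceil2L\rceil$ and $\rho<\operatorname{dist}(A',\partial A)$. The disc in its second alternative is centred in $A$ and has radius of order $1/L$, so by (H3) it contains a microphone. With Eq. (B.1), both alternatives give $\sup_{A'}|p|\le3\beta$. Hence $N_1(\psi^\lambda)\le Ce^{-c'L}$. ∎

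## Appendix C.

Bounds involving the noise hold with probability tending to one. Fix $0<\epsilon<\frac13$, and let $\nu(t)$ be the number of singular values above $e^{-tL}$.

By Eq. (B.1) and Bernstein's inequality, the Taylor polynomial of $p_1$ of degree $CL$ approximates $p$ on $A$ within $2e^{-3L}$. Thus $H$ is within $e^{-2L}$ of an operator of rank $O(L^2)$, and $\nu(2)\le CL^2$. Also $\|Hq\|\le s_1\le CL\sqrt M$, so $s_1=e^{o(L)}$ and $\nu(1)\ge1$. Hypothesis (H3) implies $M/L^2\to\infty$.

*Large $\eta$.* Write

$$\mathbf J(\eta)=\sum_j\ln(1+s_j^2/\eta^2)+M\ln Z(\eta),\qquad Z(\eta)=\min_{q'}\{\|\mathbf p-Hq'\|^2+\eta^2\|q'\|^2\}.$$

Taking $q'=q$ gives $Z(\beta)\le3M\beta^2$, so $\mathbf J(\beta)\le CL^3+M\ln(3M\beta^2)$. For $\eta\ge\beta e^{\epsilon L}$,

$$Z(\eta)\ge\|\mathbf p\|^2\eta^2/(s_1^2+\eta^2)\ge\beta^2e^{2\epsilon L-o(L)}.$$

Therefore $\mathbf J(\eta)-\mathbf J(\beta)\ge M(2\epsilon L-o(L))-CL^3>0$.

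*Small $\eta$.* Let $e^{-M}\le\eta\le\beta e^{-3\epsilon L}$. Since $\nu(1+3\epsilon)/\nu(1)\le CL^2$, there is $t\in\{1,1+\epsilon,1+2\epsilon\}$ such that $d=\nu(t)$ and $d'=\nu(t+\epsilon)$ satisfy $d'\le CL^{2/3}d$. Put $M'=M-d'$ and

$$w_j=\frac{1+s_j^2/\eta^2}{1+s_j^2/\beta^2},\qquad z_j=\frac{|\mathbf u_j^H\mathbf p|^2}{s_j^2+\beta^2}.$$

Then

$$\mathbf J(\eta)-\mathbf J(\beta)=\sum_j\ln w_j+M\ln\frac{\sum_jz_j/w_j}{\sum_jz_j}.\tag{C.1}$$

The sequence $w_j$ is nonincreasing, with

$$w_j\ge\tfrac12e^{-2tL}/\eta^2\quad(j\le d),\qquad w_j\le2e^{-2(t+\epsilon)L}/\eta^2\quad(j>d').\tag{C.2}$$

For $j>d'$, the variables $\mathbf u_j^H\mathbf p/\sqrt{s_j^2+\beta^2}$ are independent complex Gaussians. Their mean vector has norm at most $e^{-\epsilon L}$, and their variances are within $e^{-2\epsilon L}$ of one. By (H2), up to an error $o(1)$ in total variation, these $z_j$ may be taken to be independent standard exponential variables. Define

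$$T(\eta)=\sum_{j>d'}\ln w_j+M'\ln\frac{\sum_{j>d'}z_j/w_j}{\sum_{j>d'}z_j}.$$

The variable $e^{-T(\eta)}$ is the likelihood ratio of the vector $(z_j/\sum_{l>d'}z_l)_{j>d'}$ for exponential means $w_j$ against means one. Its expectation is therefore one. Also, $T$ is $2M$-Lipschitz in $\ln\eta$. Markov's inequality on a grid of step $1/M$ in $[-M,0]$ gives $T\ge-3\ln M-2$ for all the $\eta$ considered.

Every $z_j$ has expectation at most one, so $\sum_{j\le d'}z_j\le d'\ln L$. Moreover $\sum_{j>d'}z_j\ge M/2$. Let $m$ be the mean of $\ln w_j$ over $j>d'$. Dropping the terms $j\le d'$ from the numerator in Eq. (C.1), and then using Eq. (C.2),

$$\begin{aligned}\mathbf J(\eta)-\mathbf J(\beta)&\ge\sum_{j\le d'}(\ln w_j-m)+\frac M{M'}T(\eta)-2d'\ln L\\&\ge d\,(2\epsilon L-\ln4-CL^{2/3}\ln L)-o(L)>0.\end{aligned}$$

Since $\beta$ lies in the search interval, $\beta e^{-3\epsilon L}<\hat\eta<\beta e^{\epsilon L}$. ∎

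## Appendix D.

*Part (a).* For $i=0,1$, let $O_i$ be the open set of $\xi$ such that $N_i$ is exponentially small on all packets near $(x_0,\xi)$. These sets are disjoint by Eq. (11). By Proposition 2, $O_1$ agrees with $\Lambda$ and $O_0$ with its complement, up to null sets.

For $w\in L^2$ define $q_w$ by $\tilde q_w=w\,e^{-iLx_0\cdot\xi}$. Let $w$ be smooth with compact support. Outside any neighbourhood of $\{x_0\}\times\operatorname{supp}w$, integration by parts and Gaussian decay show that the coefficients of $q_w$ in Eq. (6) have $L^1$ norm $O(L^{-m})$ for every $m$.

By Eq. (11), it follows that $(I-R_\eta)q_w\to0$ if $\operatorname{supp}w\subset O_1$, and $R_\eta q_w\to0$ if $\operatorname{supp}w\subset O_0$. As $\|R_\eta\|\le1$, density gives $\|R_\eta q_w-q_{w1_\Lambda}\|\to0$ for every $w\in L^2$.

Take $w$ to be the indicator of $\{|\xi|\le\Xi\}$. The data of $\delta_{x_0}-(L/2\pi)q_w$ have norm at most $e^{-2L}$, and the inverse in Eq. (3) has norm at most $1/(2\eta)$. Thus $\|P_L-(L/2\pi)q_{1_\Lambda}\|=o(L)$, which is Eq. (12).

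*Part (b).* Put $g_j=H^*\mathbf u_j/\sqrt{s_j^2+\eta^2}$, so that $R_\eta=\sum_jg_jg_j^*$. Then

$$\operatorname{Trace}R_\eta=(L/2\pi)^2\iint\sum_j|\langle g_j,\psi_{x,\xi}\rangle|^2dx\,d\xi.$$

The integrand lies in $[0,1]$ and, by Eq. (11), tends almost everywhere to the indicator of the visible set. This gives the lower bound, and convergence on bounded sets.

For the upper bound, write $\tilde g_j=e^{-L\Psi_L}f_j$. Each $f_j$ satisfies Eq. (B.2). For any $g$,

$$(L/2\pi)^2\int|\langle g,\psi_{x,\xi}\rangle|^2dx=(L/\pi)\int|\tilde g(\xi')|^2e^{-L|\xi'-\xi|^2}d\xi'.\tag{D.1}$$

Fix a small $\rho>0$. Three regions remain to be bounded.

1. The region $|\xi|\ge\Xi+1$ contributes at most $Me^{-cL}$ by Eq. (D.1), because $|\tilde g_j|\le e^{L(1-\phi)+o(L)}$.

2. The region $||\xi|-\kappa|\le\rho$ contributes at most $\sum_j\|\tilde g_j\|^2_{L^2(E)}+o(1)$, where $E=\{||\xi|-\kappa|\le2\rho\}$. The $f_j$ are entire and at most $e^{CL}$ on bounded sets. In polar coordinates, keep $CL$ angular Fourier modes and $CL/\ln(1/\rho)$ radial Taylor terms at $\kappa$. This approximates every $f_j$ on $E$ within $e^{-L}$. So all the $\tilde g_j1_E$ lie within $Ce^{-L}$ of one subspace of $L^2(E)$ of dimension $CL^2/\ln(1/\rho)$. Since $\sum g_jg_j^*\le I$, the contribution is at most this dimension plus $o(1)$.

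3. Let $\xi$ lie in the remaining compact set, and let $|x|\ge X$. Take a smooth cutoff $\chi$, compactly supported away from the circle $|\xi|=\kappa$ and equal to one within a distance $r$ of that set. The functions $(1-\chi)\tilde g_j$ contribute at most $Me^{-cL}$ by Eq. (D.1). For $\chi\tilde g_j$, integrate by parts twice and deform the contour as in Eq. (B.3), centred at $\xi$ and with $y=x/|x|$. Since $W\le C|\operatorname{Im}\zeta|$, the amplitude is at most $e^{-cL}|x|^{-2}$ once $X>C+r$. This region contributes $o(1)$.

Letting $L\to\infty$ and then $\rho\to0$ proves Eq. (13) for the trace. The count follows from

$$\operatorname{Trace}R_{\beta M}-M^{-1}\le\#\{j:s_j>\beta\}\le(1+M^{-2})\operatorname{Trace}R_{\beta/M}.\qquad∎$$

## Appendix E.

*Reduction to one variable.* Each function $F$ below is holomorphic in the upper half-plane, with $F(-\bar z)=-\overline{F(z)}$ and $F=-ia+O(z^{-2})$ at infinity. It extends across the real axis except at finitely many integrable singularities. Put $U(z)=\operatorname{Re}\int_0^zF$ and $U(\bar z)=U(z)$. On the real axis $U'=\operatorname{Re}F$, and the normal derivative is $b=-\operatorname{Im}F$.

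Suppose that, apart from finitely many points,

$$\begin{cases}U=\phi,\quad b>0&\text{on }(0,\xi_1),\\0<U'<\phi',\quad b=0&\text{on }(\xi_1,\xi_e),\\U=\ell,\quad b>0&\text{on }(\xi_e,\infty).\end{cases}\tag{E.1}$$

Then $U$ is subharmonic on $\mathbb C$, and harmonic off the real set $E=\{|s|\le\xi_1\}\cup\{|s|\ge\xi_e\}$. On $\mathbb R$ one has $U\le\min(\phi,\ell)$, and the Phragmén–Lindelöf principle gives $U\le\ell+a|\operatorname{Im}z|$. If $\ell\le1$, it follows that $U(\zeta\cdot\omega)\in\mathcal F$ for every real unit vector $\omega$.

Suppose $\ell=1$. Then $V(z\omega)-U(z)$ is bounded above, subharmonic off $E$ and nonpositive on $E$. Hence $V(z\omega)=U(z)$, and $S=\{|\xi|\le\xi_1\}$.

Let $\xi=s\omega$ be regular, with $0<s<\kappa$. The identity just proved gives $\sigma_{A_\xi}(\omega)=b(s)$, and $V\ge U(\zeta\cdot\omega)$ gives $b(s)\omega\in A_\xi$. Since $A_\xi\supset A$, the pair $(0,\xi)$ is visible if $|\tau(\xi)|<b(s)$ and hidden if $|\tau(\xi)|>b(s)$.

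*Part (a).* Take $\xi_1=\kappa$, $\xi_e=\xi_*$ and

$$F(z)=-ia\sqrt{(z^2-\xi_*^2)/(z^2-\kappa^2)}.$$

On $(\kappa,\xi_*)$, the inequality $U'<\phi'$ is equivalent to $s>\xi_*\sin\theta_0$, which holds because $h\ge h_*$. Equation (14) gives $\ell=1$, so Eq. (E.1) holds. On $(0,\kappa)$,

$$b(s)=a\sqrt{(\xi_*^2-s^2)/(\kappa^2-s^2)}.$$

This exceeds $|\tau|=hs/\sqrt{\kappa^2-s^2}$ exactly when $s<\xi_*\sin\theta_0$.

*Part (b).* For any $\xi_c>\kappa$, the average $\langle g(t)\rangle$ decreases from $\infty$ to $0$ as $\xi_e$ increases from $\xi_c$. The first equation of (15) therefore determines $\xi_e$, continuously in $(\xi_c,a)$. Put

$$\mathcal R(z)=\sqrt{(z^2-\xi_c^2)(z^2-\xi_e^2)}\sim z^2,\qquad F(z)=ih\,\mathcal R(z)\left\langle\frac{g(t)}{t^2-z^2}\right\rangle.$$

The identity $\langle(z^2-t^2)^{-1}\rangle=((z^2-\kappa^2)(z^2-\xi_c^2))^{-1/2}$ gives, for $0<s<\xi_e$,

$$F(s)=\frac{hs}{\sqrt{s^2-\kappa^2}}+ih\,\mathcal R(s)\Delta(s),\qquad\Delta(s)=\left\langle\frac{g(t)-g(s)}{t^2-s^2}\right\rangle>0.$$

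Take $\xi_1=\xi_c$. On the three intervals of Eq. (E.1), $\mathcal R$ equals $-|\mathcal R|$, $i|\mathcal R|$ and $|\mathcal R|$, in that order. The two expressions for $F$ then give Eq. (E.1), with $b=|\tau|+h|\mathcal R|\Delta>|\tau|$ on $(0,\xi_c)$. The level $\ell=\ell(\xi_c,a)$ is the left side of the second equation of (15).

The function $\ell$ is continuous, because $0<U'<\phi'$ allows dominated convergence. It tends to infinity with $\xi_c$. As $\xi_c\downarrow\kappa>0$, it tends to the left side of the first equation of (14), with $\xi_*$ replaced by $\kappa/\sin\theta_0$. That limit is less than one because $h<h_*$. For $\kappa=0$ the limit is zero, by scaling.

Hence $\ell=1$ has a solution $\xi_c$. It is unique, since it is the radius of $S$. Regular propagating packets at the origin are visible because $b>|\tau|$, and packets with $|\xi|>\xi_c$ are hidden.

It remains to treat regular $\xi=s\omega$ with $\kappa<s<\xi_c$. Choose $\xi_c'\in(s,\xi_c)$. By uniqueness and continuity, $\ell(\xi_c',a')<1$ for some $a'<a$. Let $U_1$ be the corresponding function. Then

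$$U_1(\zeta\cdot\omega)+\sqrt{a^2-a'^2}\,|\operatorname{Im}\zeta\cdot\omega^\perp|$$

belongs to $\mathcal F$ and equals $\phi$ at $\xi$. By Eq. (8), $A_\xi$ contains a nondegenerate rectangle centred at the origin. So $(0,\xi)$ is visible.

In both (a) and (b), one has $\phi(\xi_c)<1<\phi(\xi_e)$ and $\xi_c\ge\xi_e\sin\theta_0$. In (b), the last inequality follows from $a\le hg(\xi_c)$. This proves Eq. (17).

*Part (c).* For $\kappa=0$, the substitution $w=\xi_c\cos\vartheta$ evaluates both averages. It gives $\xi_c/\xi_e=\tanh(\pi a/2h)$ and

$$U'(s)=\frac{2h}\pi\arctan\frac{\xi_c\sqrt{\xi_e^2-s^2}}{\xi_e\sqrt{s^2-\xi_c^2}}\qquad(\xi_c<s<\xi_e).$$

Integrating the inverse function,

$$1=\int_0^{\xi_e}U'(s)\,ds=\frac{2h}\pi\int_0^{\pi/2}\frac{\xi_c\xi_e\,d\vartheta}{\sqrt{\xi_c^2\cos^2\vartheta+\xi_e^2\sin^2\vartheta}}=\frac{2h\xi_c}\pi K\Big(\sqrt{1-\xi_c^2/\xi_e^2}\Big),$$

which is Eq. (16). ∎
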